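# Constraint-Adaptive Online Learning for Fog Computing: Under Local Drift Budgets, Network Size Costs Only a Logarithm in Violation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A learner that manages a large network faces many time-varying constraints, each involving few variables. We bound the violation of every constraint by its own dimension and its own drift. Losses and constraints are convex with bounded subgradients on a compact convex set, the horizon $T$ is known, and feedback is first order. For each of the $N$ constraints, the learner knows the $k_n$ variables involved and fixes a drift budget $B_n$ no smaller than their diameter. If some feasible sequence respects these budgets, constraint $n$ accumulates violation $\mathcal O\big(B_n(\sqrt{k_n\log T}+\log T)\log(NT)\big)$, whatever the ambient dimension. Dynamic regret against every such sequence has the optimal coordinate-wise order. For long enough horizons, we also prove that violation $\Omega(B_n\sqrt{k_n}\log N)$ is unavoidable. Chen, Ling, Shen, and Giannakis obtained regret $\mathcal O(T^{7/8}\mathbb V)$ and fit $\mathcal O(T^{15/16}+T^{7/8}\sqrt{\mathbb V})$, where $\mathbb V$ is the path length of the per-slot minimizers. In fixed dimension and with any budget $\bar V\ge\mathbb V$, these become $\mathcal O(\sqrt{T(1+\mathbb V)})$ and $\mathcal O((1+\bar V)\log^2T)$. The method solves one network-wide convex program exactly per slot, and its running time is not analyzed.**

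***Index Terms*—Constraint violation, dynamic regret, fog computing, online convex optimization, work functions.**

## I. Introduction

A fog network serves Internet-of-Things (IoT) devices through many small nodes, each of which must keep up with its own unpredictable workload. The resulting constraints differ in two ways.

*Heterogeneous scope:* One constraint may involve three variables and another three hundred, out of millions in the network.

*Heterogeneous drift:* A good allocation may change quickly near one node and hardly at all near another.

The guarantee at a node should reflect its own scope and drift. The obstacle is that neighboring constraints share variables, so repairing one can disturb the others.

Chen, Ling, Shen, and Giannakis [1] modeled this task as online convex optimization (OCO) with time-varying constraints. Their thing-adaptive online saddle-point (TAOSP) method gives each coordinate its own stepsize, following [2]. Their main theorem bounds dynamic regret by $\mathcal O(T^{7/8}\mathbb V)$ and dynamic fit by $\mathcal O(\max\{T^{15/16},T^{7/8}\sqrt{\mathbb V}\})$. Both bounds involve only network-wide quantities.

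Later work improved the rates. When one point satisfies all constraints, Sinha and Vaze [3] obtained static regret $\mathcal O(\sqrt T)$ with violation $\mathcal O(\sqrt T\log T)$. Using projections, the violation was reduced to $\mathcal O(\sqrt T)$ in fixed dimension [4] and to $\mathcal O(T^{1/3})$ in the plane [5]. Nested convex-body chasing has also been applied to this static setting [6].

For feasible comparators of path length $V$, Supantha and Sinha [7] obtained regret $\mathcal O(\sqrt{T(1+V)})$ and violation $\mathcal O(\sqrt{T(1+\mathbb V)})$, given full access to the constraints. With first-order feedback, their bounds are $\mathcal O((1+V)\sqrt T)$ and $\mathcal O(T^{3/4}+\sqrt{T(1+V)})$. If $V$ is known, first-order methods reach $\mathcal O(\sqrt{T(1+V)})$ and $\mathcal O(\sqrt{T(1+V)}\log T)$ [8], [9].

These later results are stated for one scalar constraint, and the usual way to handle several is to take their maximum. The bounds then depend on the diameter and drift of the whole network. Finer guarantees are known without time-varying constraints: coordinate-wise dynamic regret [10], and static small-loss bounds for one sequence of convex functions [11], [12]. To our knowledge, no earlier result lets each of many overlapping constraints pay for its own dimension and drift.

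Our contributions are the following.

1) We give a method that bounds each violation by local quantities and logarithmic factors, while retaining optimal coordinate-wise dynamic regret within the drift budgets. If the budgets are exceeded by a factor $\rho$, the violation bounds grow by the factor $\rho$. No Slater condition or common feasible point is needed (Sections IV-A and IV-B).
2) We prove that the product of $\sqrt{k_n}$, local drift, and $\log N$ is necessary for long enough horizons. We also show that deterministic first-order learners cannot dispense with budgets (Section IV-C).
3) For bounded-degree fog networks with a feasible allocation of bounded drift per variable, we obtain backlog $\mathcal O(\log T\log(NT))$ at every node (Section V).

*Notation:* $\|\cdot\|$ is the Euclidean norm, $[a]^+:=\max\{a,0\}$ entrywise, and $Z$ is a standard Gaussian vector whose dimension is clear from context.

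## II. Online Fog Computation Offloading

In the model of [1], node $n$ receives demand $d_t^n$ in slot $t$. It processes $x^{nn}$ itself, sends $\chi^n$ to the cloud, and sends $x^{nm}$ to each out-neighbor $m$. Its unserved workload is

$$g_t^n(x)=d_t^n+\sum_{m\in\mathcal N_n^{\rm in}}x^{mn}-\sum_{m\in\mathcal N_n^{\rm out}}x^{nm}-\chi^n-x^{nn}.\tag{1}$$

Capacities confine the vector $x$ of all decisions to a box, and a convex function $f_t(x)$ measures delay. Demands and delays become known only after $x_t$ is chosen. The feature we exploit is that (1) involves only the variables incident to node $n$.

## III. Online Convex Optimization With Local Constraints

### A. Protocol and Assumptions

In slots $t=1,\dots,T$, with $T\ge2$, the learner picks $x_t\in\mathcal X\subset\mathbb R^I$. It then observes a subgradient of $f_t$ at $x_t$. For $n=1,\dots,N$, it also observes the value and a subgradient of $g_t^n$ at $x_t$. The functions may be chosen adaptively.

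The coordinates are partitioned into blocks $x^1,\dots,x^M$, called *things*. We assume the following.

**A1:** The set $\mathcal X$ is compact and convex, and contains $0$ after a translation. All $f_t$ and $g_t^n$ are convex.

**A2:** Block $i$ of the observed loss subgradient, denoted $c_t^i$, satisfies $\|c_t^i\|\le G_i$. The observed subgradient of $g_t^n$ equals $P_n^\top a_t^n$ with $\|a_t^n\|\le1$, for a fixed matrix $P_n\in\mathbb R^{k_n\times I}$.

**A3:** For all $x,x'\in\mathcal X$, we have $\|x^i-x'^i\|\le R_i$ and $\|P_n(x-x')\|\le r_n$.

The learner knows $T$, the matrices $P_n$, and the positive constants $G_i,R_i,r_n$. It recovers $a_t^n$ as a least-norm solution.

We call $P_n$ the *view* of constraint $n$. If the constraint involves $k_n$ coordinates, $P_n$ selects them and multiplies by the Lipschitz constant. Lengths in a view are thus measured in units of violation.

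The assumptions of [1] are a special case. There, things are single coordinates, $N=I$, the diameter of $\mathcal X$ is at most $R$, and $G=\sum_iG_i$ bounds all gradient norms. One can take $R_i=R$, $r_n=GR$, and $P_n$ equal to $G$ times the identity.

### B. Optimality and Feasibility Metrics

For a comparator $u=(u_1,\dots,u_T)\in\mathcal X^T$, define

$$\mathrm{Reg}_T(u):=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),\qquad \mathrm{Vio}_T^n:=\sum_{t=1}^T[g_t^n(x_t)]^+.\tag{2}$$

The dynamic regret of [1] is $\mathrm{Reg}_T(x^*)$, where $x_t^*$ minimizes $f_t$ over $\mathcal X$ subject to the constraints of slot $t$. We write $\mathbb V:=\sum_{t\ge2}\|x_t^*-x_{t-1}^*\|$. With $g_t=(g_t^n)_n$, the dynamic fit of [1] satisfies

$$\mathrm{Fit}_T:=\Big\|\Big[\sum_tg_t(x_t)\Big]^+\Big\|\le\Big(\sum_n(\mathrm{Vio}_T^n)^2\Big)^{1/2}.\tag{3}$$

We describe a comparator by its drift in each thing, its drift in each view, and its own violations:

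$$V_i(u):=\sum_{t=2}^T\|u_t^i-u_{t-1}^i\|,\quad \Delta_n(u):=\sum_{t=2}^T\|P_n(u_t-u_{t-1})\|,\quad U_n(u):=\sum_{t=1}^T[g_t^n(u_t)]^+.\tag{4}$$

It is *feasible* if every $U_n(u)$ is zero.

## IV. Constraint-Adaptive Pricing Method

### A. Algorithm Development

Choose drift budgets $B_n\ge r_n$, and set

$$L:=2\sqrt{\ln(2T)},\quad p:=\lceil\log_2(22NT)\rceil,\quad \kappa_n:=\min\Big\{L(\sqrt{k_n}+L),\sqrt{Tr_n/B_n}\Big\},\quad b_n:=\kappa_nB_n.\tag{5}$$

Note that $b_n\ge r_n$ and $b_n\ge\kappa_nr_n$.

Every thing and every constraint is represented by an *agent*. An agent has a view $P$, which is a block selector or $P_n$, and a radius $r$, which is $R_i$ or $r_n$. It works in the ball $\mathcal Y=\{y:\|y\|\le r\}$, which contains $P\mathcal X$.

The state $\sigma$ of an agent determines a *proposal* $y(\sigma)\in\mathcal Y$. A *price* vector $\theta$ changes the state to $\sigma[\theta]$ at a cost $\Psi_\sigma(\theta)$. In each slot, the agents first learn separately. Prices then bring their proposals back into agreement. We use three kinds of agent.

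*1) Gradient agent with stepsize $\eta$.* The state is a point $y\in\mathcal Y$, initially $0$, which is also the proposal. Its cost is

$$\Psi_y(\theta):=\max_{z\in\mathcal Y}\Big\{\theta^\top z-\frac{\|z-y\|^2}{2\eta}\Big\},\tag{6}$$

and $y[\theta]$ is the maximizer, namely the projection of $y+\eta\theta$ onto $\mathcal Y$.

*2) Thing agent.* We drop the index $i$. The state consists of gradient agents $y_s$ with stepsizes $\eta_s=2^sR$, for $s=0,\dots,\lfloor\frac12\log_2T\rfloor$, and a positive probability vector $\omega$. Initially $\omega=\pi$, where $\pi_s\propto2^{-s}$. The proposal is $\sum_s\omega_sy_s$. A price acts by $y_s\mapsto y_s[\theta]$ and

$$\Psi(\theta):=R\ln\sum_s\omega_se^{\Psi_{y_s}(\theta)/R},\qquad \omega_s[\theta]:=\omega_se^{(\Psi_{y_s}(\theta)-\Psi(\theta))/R}.\tag{7}$$

The agent has weight $h_t:=(G^2+\sum_{t'<t}\|c_{t'}\|^2)^{1/2}$. It learns from $c_t$ by

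$$\hat y_s=y_s[-c_t/h_t],\qquad \tilde\omega_s\propto\omega_se^{-c_t^\top y_s/(h_tR)},\qquad \hat\omega=\frac{h_t}{h_{t+1}}\tilde\omega+\Big(1-\frac{h_t}{h_{t+1}}\Big)\pi.\tag{8}$$

*3) Work-function agent.* The state is a continuous function $W:\mathcal Y\to\mathbb R$, initially $0$. Its conjugate $W^*(z):=\max_{y\in\mathcal Y}\{z^\top y-W(y)\}$ is convex and $r$-Lipschitz. For almost every $z$, the gradient $\nabla W^*(z)$ exists and equals the maximizer. Define

$$y(W):=\mathbb E\,\nabla W^*(LZ),\qquad W[\theta](y):=W(y)-\theta^\top y,\qquad \Psi_W(\theta):=\mathbb E\big[W^*(LZ+\theta)-W^*(LZ)\big].\tag{9}$$

By symmetry, the initial proposal is $0$.

*Learning a constraint.* The feedback on constraint $n$ defines

$$\ell_t^n(y):=\big[g_t^n(x_t)+(a_t^n)^\top(y-P_nx_t)\big]^+.\tag{10}$$

This function is convex, nonnegative, and 1-Lipschitz. It satisfies $\ell_t^n(P_nx)\le[g_t^n(x)]^+$ on $\mathcal X$, with equality at $x_t$.

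If $\kappa_n=L(\sqrt{k_n}+L)$, the constraint uses a work-function agent, which learns by

$$\hat W(y)=\min_{y'\in\mathcal Y}\big\{W(y')+\ell_t^n(y')+\kappa_n\|y-y'\|\big\}.\tag{11}$$

Otherwise it uses a gradient agent with $\eta=2r_n/\kappa_n$. That agent learns by $\hat y=y[-a_t^n]$ if $g_t^n(x_t)>0$, and by $\hat y=y$ if not.

In both cases the weight of the agent is the multiplier $\lambda_t^n$ given by

$$q_1^n=1,\qquad q_{t+1}^n=q_t^n+\frac{\min\{[g_t^n(x_t)]^+,r_n\}}{13\,p\,b_n},\qquad \lambda_t^n=\frac{F\,(q_t^n)^{p-1}}{6Nb_n},\tag{12}$$

where $F:=\sum_iG_iR_i$.

*Restoring agreement.* Let $\alpha$ range over all $M+N$ agents. Write $P_\alpha$ for the view and $w_t^\alpha$ for the weight, which is $h_t^i$ or $\lambda_t^n$. Learning turns the state $\sigma_t^\alpha$ into $\hat\sigma_{t+1}^\alpha$. The prices are then chosen to minimize the convex function

$$J(\theta):=\sum_\alpha w_{t+1}^\alpha\Psi_{\hat\sigma_{t+1}^\alpha}(\theta_\alpha)+\max_{x\in\mathcal X}\Big\{-\sum_\alpha w_{t+1}^\alpha\theta_\alpha^\top P_\alpha x\Big\}.\tag{13}$$

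**Algorithm 1** Constraint-adaptive pricing (CAP)

1. Set $x_1=0$, and let $\sigma_1^\alpha=\hat\sigma_1^\alpha$ be the initial states.
2. For $t=1,\dots,T$:
   - Play $x_t$, observe the feedback, and update the weights.
   - Let each agent learn, which gives $\hat\sigma_{t+1}^\alpha$.
   - Minimize (13), and set $\sigma_{t+1}^\alpha=\hat\sigma_{t+1}^\alpha[\theta_\alpha]$.
   - Form $x_{t+1}$ from the proposals of the thing agents.

*Remark 1:* Several ingredients come from earlier work.

- The proposal in (9) is a Gaussian version of the functional Steiner point of Sellke [13]; see also [14], [15]. Charging its movement to the decrease of a conjugate is an idea from those papers.
- The thing agent combines the stepsize mixture of [16], the scaling of [2], and the stabilization of [17].
- Multipliers obtained from a potential of the accumulated violation follow [3]. Powers of logarithmic degree are standard for vector costs [18].
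- Step (13) is the dual form of a Bregman projection. Updating components separately and then projecting appears in [19].

Our contribution is to let work functions in overlapping views exchange prices, with weights that grow according to each constraint's own violation.

### B. Dynamic Regret and Fit Analysis

For $v\in\mathcal Y$, give the three kinds of agent the respective potentials

$$D(y,v)=\frac{\|v-y\|^2}{2\eta},\qquad D(\sigma,v)=R\ln\frac1{\omega_s}+\frac{\|v-y_s\|^2}{2\eta_s},\qquad D(W,v)=W(v)+\mathbb E\,W^*(LZ).\tag{14}$$

For each thing, $s$ is a fixed index that will be chosen in the analysis. All three potentials are continuous in $v$ and nonnegative. For the last one, this follows from $W^*(LZ)\ge LZ^\top v-W(v)$.

The first lemma shows that prices can move potential between agents but cannot increase its total.

**Lemma 1:** Under A1–A3, (13) has a minimizer. The resulting point $x_{t+1}$ lies in $\mathcal X$, and $y(\sigma_{t+1}^\alpha)=P_\alpha x_{t+1}$ for every agent. For all $x\in\mathcal X$,

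$$\sum_\alpha w_{t+1}^\alpha\big[D(\sigma_{t+1}^\alpha,P_\alpha x)-D(\hat\sigma_{t+1}^\alpha,P_\alpha x)\big]\le0.\tag{15}$$

*Proof:* See Appendix B. ∎

The second lemma shows that a violation releases potential in proportion to its size. This holds however strongly earlier prices have tilted the state.

**Lemma 2:** Under A1–A3, the agent of constraint $n$ satisfies, for all $v\in\mathcal Y$,

$$\tfrac12[g_t^n(x_t)]^+-\ell_t^n(v)\le D(\sigma_t,v)-D(\hat\sigma_{t+1},v)+b_n/T.\tag{16}$$

For every $t\ge1$, the function $D(\hat\sigma_t,\cdot)$ is $\kappa_n$-Lipschitz and at most $3\kappa_nr_n$.

*Proof:* See Appendix C. ∎

To state the main result, define

$$\rho(u):=\max\Big\{1,\ \max_n\frac{\Delta_n(u)}{B_n},\ \max_n\frac{U_n(u)}{b_n}\Big\},\qquad \mathcal B_i(u):=\sqrt{R_i\big(R_i+V_i(u)\big)\Big(G_i^2+\sum_{t=1}^T\|c_t^i\|^2\Big)}.\tag{17}$$

A feasible comparator that respects all drift budgets has $\rho(u)=1$.

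**Theorem 1:** Under A1–A3, run CAP with any budgets $B_n\ge r_n$. For every $u\in\mathcal X^T$ and every constraint $n$,

$$\mathrm{Vio}_T^n\le27\,\rho(u)\,\lceil\log_2(22NT)\rceil\,\min\Big\{L(\sqrt{k_n}+L)B_n,\ \sqrt{Tr_nB_n}\Big\}.\tag{18}$$

For every $u\in\mathcal X^T$ with $\rho(u)=1$,

$$\mathrm{Reg}_T(u)\le7\sum_{i=1}^M\mathcal B_i(u).\tag{19}$$

*Proof:* See Appendix D. ∎

Bound (18) does not involve the ambient dimension, the diameter of $\mathcal X$, the size of the losses, or the number of constraints that share a variable. Even when sparsity is ignored, it improves the main theorem of [1].

**Corollary 1:** Under the assumptions of [1], choose $\bar V\ge R$ and $B_n=G\bar V$. Then

$$\mathrm{Fit}_T\le27\,p\,L(\sqrt I+L)\sqrt I\,G\max\{\bar V,\mathbb V\},$$

which is $\mathcal O((\bar V+\mathbb V)\log^2T)$ for fixed $I$. If $\mathbb V\le\bar V$, then also

$$\mathrm{Reg}_T(x^*)\le7G\sqrt{R(R+\mathbb V)(T+1)}.$$

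*Proof:* Apply Theorem 1 and (3) with $u=x^*$, for which $U_n=0$, $\Delta_n=G\mathbb V$, and $V_i\le\mathbb V$. ∎

*Remark 2:* The choice $\bar V=R\sqrt T$ needs no knowledge of $\mathbb V$. In fixed dimension it gives fit $\mathcal O((\sqrt T+\mathbb V)\log^2T)$ for all $\mathbb V$, and regret $\mathcal O(\sqrt{T(1+\mathbb V)})$ for $\mathbb V\le R\sqrt T$. This covers the whole range in which the regret bound of [1], or the first-order one of [7], is sublinear. When $\mathbb V$ is known, the fixed-dimension violation is $\mathcal O((1+\mathbb V)\log^2T)$, compared with $\mathcal O(\sqrt{T(1+\mathbb V)}\log T)$ in [8], [9]. The second term of the minimum in (18) retains that earlier rate, with $\log(NT)$ in place of $\log T$, in any dimension.

*Remark 3:* No guarantee for the single constraint $\max_ng_t^n$ can imply (18). On $[-1,1]^N$, let slot $t\le N$ activate only $g_t^t(x)=|x^t-\xi_t|$, where $\xi_t\in\{\pm1\}$ is an endpoint farthest from the learner's choice. One point is feasible in all slots, yet $\sum_t\max_ng_t^n(x_t)\ge\min\{N,T\}$. For every instance with these views and a common feasible point, (18) gives $\mathcal O(\log T\log(NT))$ per constraint.

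### C. Limits of Any Learner

**Theorem 2:** Let $k,E,h$ be positive integers, $T\ge Ekh^2$, and $N\ge4^h$. There are a box $\mathcal X$ and $N$ views, each selecting at most $k+1$ coordinates and having $r_n=3$, with the following property. Consider any learner, possibly randomized and shown the full functions after each slot. Then there is a fixed instance satisfying A1–A3, with $f_t=0$ and $g_t^n\ge0$, such that:

- some feasible sequence $u$ has $\Delta_n(u)\le3E$ for all $n$;
- some constraint has $\mathbb E\,\mathrm{Vio}_T^n\ge E\sqrt k\,h/32$.

*Proof:* See Appendix E. ∎

Since $f_t=0$, the sequence $u$ consists of per-slot minimizers. Since $g_t^n\ge0$, the bound also holds when violations are allowed to cancel.

Take $B_n=3E$ and $h=\lfloor\log_4N\rfloor$. For $T\ge Ekh^2$, the lower bound is $\Omega(B_n\sqrt k\log N)$. If also $N\ge T$, then (18) is tight up to a factor $\mathcal O(\log T)$, jointly in local dimension, local drift, and network size.

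The regret order and the budgets are also necessary, already for the benchmark of [1].

**Proposition 1:** Consider any deterministic learner with the feedback of Section III-A.

(a) Let the things be scalars in $[-R_i/2,R_i/2]$, and let $1\le E_i\le T$ be integers. With one auxiliary coordinate, there is an instance with unique per-slot minimizers such that $R_i+V_i(x^*)\le E_iR_i$ and $\mathrm{Reg}_T(x^*)\ge\frac15\sum_iG_iR_i\sqrt{E_iT}$.

(b) For each integer $1\le K\le T/2$, there is an instance on $[0,1]\times[-1,1]$, with 1-Lipschitz functions and unique per-slot minimizers, for which one of the following holds:

- $\mathbb V\le1$ and $\mathrm{Fit}_T\ge K/2$;
- $\mathbb V\le2K+1$ and $\mathrm{Reg}_T(x^*)\ge T/4$.

*Proof:* See Appendix F. ∎

Thus sublinear regret for all drifts up to order $K$ forces fit of order $K$ on some nearly static instance.

## V. Consequences for Fog Computing

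Suppose each constraint (1) involves at most $k$ variables and all capacities are at most $C$. We may even let the coefficients in (1) vary arbitrarily in $[-1,1]$, to model processing rates that change with the task.

Let $P_n$ be $\sqrt k$ times the selector of the variables at node $n$. Then A2 and A3 hold with $r_n=kC$. Choose $\bar V_n\ge C$ and $B_n=k^{3/2}\bar V_n$.

Suppose some feasible allocation $u$ moves each variable at node $n$ by at most $\bar V_n$ in total. Then $\Delta_n(u)\le B_n$, so $\rho(u)=1$. For constant $k$, $C$, and $\max_iG_i$, Theorem 1 gives

$$\mathrm{Vio}_T^n=\mathcal O\big(\bar V_n\log T\log(NT)\big)\ \text{ for all }n,\qquad \mathrm{Reg}_T(u)=\mathcal O\Big(\sum_i\sqrt{T(1+V_i(u))}\Big).$$

The queue at node $n$ obeys $Q_t=[Q_{t-1}+g_t^n(x_t)]^+$ with $Q_0=0$, so it never exceeds $\mathrm{Vio}_T^n$. A node with constant $\bar V_n$ therefore has polylogarithmic backlog, even when other nodes have budgets polynomial in $T$.

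## VI. Conclusion

Under local drift budgets, overlapping constraints can each be learned at a rate set by their own dimension and drift, with optimal coordinate-wise dynamic regret. The number of constraints enters the violation through one logarithm, and that logarithm is necessary.

Two questions remain. First, the upper and lower violation bounds differ by logarithmic factors in $T$. Second, CAP evaluates Gaussian expectations and solves (13) exactly, whereas TAOSP has closed-form updates that use only neighboring nodes. We do not know whether (18) can be attained with such inexpensive updates.

## Appendix A: Supporting Lemmas

**Lemma 3:** For each kind of agent, $\Psi_\sigma$ is convex and differentiable, $\Psi_\sigma(0)=0$, and $\nabla\Psi_\sigma(\theta)=y(\sigma[\theta])$. For all $v\in\mathcal Y$,

$$D(\sigma[\theta],v)\le D(\sigma,v)+\Psi_\sigma(\theta)-\theta^\top v.\tag{20}$$

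A gradient agent also satisfies

$$D(y[-a],v)\le D(y,v)-a^\top(y-v)+\eta\|a\|^2/2.\tag{21}$$

*Proof:* For a gradient agent, (6) is a maximum of affine functions of $\theta$ with a unique maximizer. Hence it is convex with gradient $y[\theta]$, and it vanishes at $0$. Strong concavity in $z$ gives
$$\theta^\top v-D(y,v)\le\Psi_y(\theta)-D(y[\theta],v),$$
which is (20). Maximizing over all $z$ in (6) gives $\Psi_y(\theta)\le\theta^\top y+\eta\|\theta\|^2/2$, and (21) follows.

For a thing agent, (7) is a log-sum-exp of convex differentiable functions that vanish at $0$. Its gradient is $\sum_s\omega_s[\theta]y_s[\theta]$. Moreover,
$$R\ln(1/\omega_s[\theta])=R\ln(1/\omega_s)+\Psi(\theta)-\Psi_{y_s}(\theta).$$
Adding (20) for the gradient agent $y_s$ proves (20).

For a work-function agent, $W[\theta]^*(z)=W^*(z+\theta)$, so (20) is an equality. Up to a constant, $\Psi_W$ is the Gaussian convolution of a convex Lipschitz function. It is therefore convex and smooth, with gradient $\mathbb E\nabla W^*(LZ+\theta)=y(W[\theta])$. ∎

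**Lemma 4:** If $\delta:\mathbb R^k\to[0,\infty)$ is $K$-Lipschitz, then

$$\|\mathbb E\nabla\delta(Z)\|\le L\,\mathbb E\delta(Z)+\frac K{\sqrt2\,T}.\tag{22}$$

In addition,

$$L\,\mathbb E\big[\|Z\|-\sqrt k-L\big]^+\le\frac1{4T^2}.\tag{23}$$

*Proof:* Fix a unit vector $e$ and condition on the component of $Z$ orthogonal to $e$. Then $\delta$ becomes a nonnegative $K$-Lipschitz function $d(\xi)$ of a standard normal variable with density $\varphi$. Split
$$\varphi=[\varphi-\varphi(L)]^++\min\{\varphi,\varphi(L)\}.$$
For the first part, integration by parts and $d\ge0$ give
$$\int d'\,[\varphi-\varphi(L)]^+=\int_{-L}^Ld(\xi)\,\xi\,\varphi(\xi)\,\mathrm d\xi\le L\int d\,\varphi.$$
The second part contributes at most
$$K\int\sqrt{\varphi(\xi)\varphi(L)}\,\mathrm d\xi=\sqrt2Ke^{-L^2/4}=\frac K{\sqrt2\,T}.$$
Averaging over the conditioning and maximizing over $e$ proves (22).

Gaussian concentration and $\mathbb E\|Z\|\le\sqrt k$ give $\Pr(\|Z\|\ge\sqrt k+s)\le e^{-s^2/2}$ for $s\ge0$. Hence the left side of (23) is at most $L\int_L^\infty e^{-s^2/2}\mathrm ds\le e^{-L^2/2}=1/(4T^2)$. ∎

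## Appendix B: Proof of Lemma 1

We omit time indices. In (20), take $v=r\theta/\|\theta\|$ and use $D\ge0$. This gives
$$\Psi_{\hat\sigma}(\theta)\ge r\|\theta\|-\max_{v\in\mathcal Y}D(\hat\sigma,v).$$
The maximum in (13) is nonnegative because $0\in\mathcal X$, and all weights are positive. Thus $J$ is continuous and coercive, so it has a minimizer $\theta$.

The last term of (13) is the support function of the compact convex set $\{(-w^\alpha P_\alpha x)_\alpha:x\in\mathcal X\}$. Its subgradients lie in that set. The condition $0\in\partial J(\theta)$ therefore yields $\bar x\in\mathcal X$ with $\nabla\Psi_{\hat\sigma^\alpha}(\theta_\alpha)=P_\alpha\bar x$ for all $\alpha$. By Lemma 3, these gradients are the new proposals. The thing agents show that $\bar x=x_{t+1}$.

Finally, (20) bounds the left side of (15) by
$$\sum_\alpha w^\alpha\big(\Psi_{\hat\sigma^\alpha}(\theta_\alpha)-\theta_\alpha^\top P_\alpha x\big)\le J(\theta)\le J(0)=0.\qquad∎$$

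## Appendix C: Proof of Lemma 2

Drop the index $n$, and write $\ell=\ell_t^n$. By Lemma 1, or by the initialization if $t=1$, the current proposal is $y=Px_t$. Hence $\ell(y)=[g_t(x_t)]^+$.

*Work-function agent.* Let $W$ be the current state and $W':=W+\ell$. Define
$$\delta(z):=W^*(Lz)-W'^*(Lz).$$
This function is $2rL$-Lipschitz, and it is nonnegative because $\ell\ge0$. Since $\mathbb E\nabla\delta(Z)=L(y-y(W'))$, inequality (22) gives
$$\|y-y(W')\|\le\mathbb E\delta(Z)+\sqrt2\,r/T.$$

Next, insert the maximizer for $W'^*(Lz)$ into the definition of $W^*(Lz)$. This shows that $\delta(z)\ge\ell(\nabla W'^*(Lz))$ almost everywhere. By Jensen's inequality, $\mathbb E\delta(Z)\ge\ell(y(W'))$. As $\ell$ is 1-Lipschitz, the two estimates give

$$\ell(y)\le2\,\mathbb E\delta(Z)+\sqrt2\,r/T.\tag{24}$$

The function $\hat W$ in (11) is $\kappa$-Lipschitz and satisfies $\hat W\le W'$. Its conjugate obeys
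$$\hat W^*(z)=\max_{v,v'\in\mathcal Y}\big\{z^\top v'-W'(v')+z^\top(v-v')-\kappa\|v-v'\|\big\}\le W'^*(z)+2r[\|z\|-\kappa]^+.$$
Put $z=LZ$ and $\kappa=L(\sqrt k+L)$, and apply (23) and then (24):
$$D(\hat W,v)\le D(W,v)+\ell(v)-\mathbb E\delta(Z)+\frac r{2T^2}\le D(W,v)+\ell(v)-\frac{\ell(y)}2+\frac r{\sqrt2\,T}+\frac r{2T^2}.$$
For $T\ge2$, the last two terms sum to at most $r/T\le b/T$. This proves (16).

For any $\kappa$-Lipschitz $\hat W$, including the initial state, $D(\hat W,\cdot)$ is $\kappa$-Lipschitz. It also satisfies
$$D(\hat W,v)=\mathbb E\max_{v'\in\mathcal Y}\big\{LZ^\top v'+\hat W(v)-\hat W(v')\big\}\le Lr\sqrt k+2\kappa r\le3\kappa r.$$

*Gradient agent.* The learning step is $y[-a]$, where $a$ is a subgradient of $\ell$ at $y$ with $\|a\|\le1$. By (21),
$$\ell(y)-\ell(v)\le D(y,v)-D(\hat y,v)+\eta/2.$$
Here $\eta/2=r/\kappa=b/T$, because $\kappa^2=Tr/B$. Since $\ell(y)\ge0$, (16) follows. On $\mathcal Y$, the potential has Lipschitz constant at most $2r/\eta=\kappa$ and value at most $2r^2/\eta=\kappa r$. ∎

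## Appendix D: Proof of Theorem 1

Fix $u$, write $\rho=\rho(u)$, and put $u_{T+1}=u_T$. For a given agent, abbreviate
$$v_t=Pu_t,\qquad D_t=D(\sigma_t,\cdot),\qquad \hat D_t=D(\hat\sigma_t,\cdot).$$
The weighted potential that the agent receives through prices is
$$\tau:=\sum_{t=1}^Tw_t\big[D_t(v_t)-\hat D_t(v_t)\big].$$
By Lemma 1, these quantities sum to at most zero over all agents. Telescoping and $\hat D_{T+1}\ge0$ give

$$\sum_{t=1}^T\big[w_tD_t(v_t)-w_{t+1}\hat D_{t+1}(v_{t+1})\big]\le\tau+w_1\hat D_1(v_1).\tag{25}$$

*Step 1: A constraint.* The multipliers are nondecreasing. The Lipschitz and size bounds of Lemma 2 therefore give
$$\lambda_{t+1}\hat D_{t+1}(v_{t+1})\le\lambda_t\hat D_{t+1}(v_t)+3\kappa r(\lambda_{t+1}-\lambda_t)+\lambda_{t+1}\kappa\|v_{t+1}-v_t\|.$$
Multiply (16) by $\lambda_t$, take $v=v_t$, and sum over $t$. Using the last inequality, (25), and $\ell_t(v_t)\le[g_t(u_t)]^+$, we obtain

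$$\frac12\sum_t\lambda_t[g_t(x_t)]^+\le\tau+\lambda_{T+1}\big(3\kappa r+\kappa\Delta+U+b\big)\le\tau+6\rho\,b\,\lambda_{T+1}.\tag{26}$$

*Step 2: A thing.* We have $|c_t^\top y_s|\le R\|c_t\|$ and $\sum_s\omega_sy_s=x_t^i$. Hoeffding's lemma, applied to the normalizing constant of $\tilde\omega$ in (8), gives
$$h_tR\ln\frac1{\tilde\omega_s}\le h_tR\ln\frac1{\omega_s}+c_t^\top(y_s-x_t^i)+\frac{R\|c_t\|^2}{2h_t}.$$
Concavity of the logarithm gives
$$h_{t+1}\ln\frac1{\hat\omega_s}\le h_t\ln\frac1{\tilde\omega_s}+(h_{t+1}-h_t)\ln\frac1{\pi_s}.$$
By (21),
$$h_t\frac{\|v_t-\hat y_s\|^2}{2\eta_s}\le h_t\frac{\|v_t-y_s\|^2}{2\eta_s}-c_t^\top(y_s-v_t)+\frac{\eta_s\|c_t\|^2}{2h_t}.$$
The quadratic potential is at most $2R^2/\eta_s$ and is $(2R/\eta_s)$-Lipschitz. Put $C_s:=R\ln(1/\pi_s)+2R^2/\eta_s$, so that $\hat D_1\le C_s$. Since $R\le\eta_s$, the three inequalities combine to
$$c_t^\top(x_t^i-v_t)\le h_tD_t(v_t)-h_{t+1}\hat D_{t+1}(v_{t+1})+C_s(h_{t+1}-h_t)+\frac{2Rh_{t+1}}{\eta_s}\|v_{t+1}-v_t\|+\frac{\eta_s\|c_t\|^2}{h_t}.$$

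Let $H_t:=\sum_{t'\le t}\|c_{t'}\|^2$. Since $h_t^2\ge H_t$, we have $\|c_t\|^2/h_t\le2(\sqrt{H_t}-\sqrt{H_{t-1}})$. Summing over $t$ and using (25) gives
$$\sum_tc_t^\top(x_t^i-v_t)\le\tau+h_{T+1}\Big(R\ln\frac1{\pi_s}+\frac{2R(R+V)}{\eta_s}+2\eta_s\Big).$$

Let $\gamma:=\sqrt{1+V/R}$, which lies in $[1,\sqrt T]$. Choose the index $s$ with $2^s\le\gamma<2^{s+1}$. Then $\ln(1/\pi_s)\le(s+1)\ln2\le\gamma$. The other two terms in parentheses sum to $2R\gamma(\gamma/2^s+2^s/\gamma)\le5R\gamma$. Therefore

$$\sum_t(c_t^i)^\top(x_t^i-u_t^i)\le\tau+6\,\mathcal B_i(u).\tag{27}$$

*Step 3: Combining the agents.* By (12) and $r_n\le b_n$, we have $q_{t+1}^n/q_t^n\le1+1/(13p)$. Hence $(q_{t+1}^n/q_t^n)^{p-1}\le e^{1/13}\le13/12$. The mean value theorem now gives
$$(q_{t+1}^n)^p-(q_t^n)^p\le\frac{(q_t^n)^{p-1}[g_t^n(x_t)]^+}{12\,b_n}=\frac N{2F}\,\lambda_t^n[g_t^n(x_t)]^+.$$

Write $q_n:=q_{T+1}^n$ and $\mathcal R:=\sum_{t,i}(c_t^i)^\top(x_t^i-u_t^i)$. Add (26) and (27) over all agents, and discard the nonpositive sum of the $\tau$'s. Since $\mathcal B_i\ge G_iR_i$, this gives

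$$\mathcal R+\frac FN\sum_nq_n^{p-1}(q_n-\rho)\le6\sum_i\mathcal B_i+F\le7\sum_i\mathcal B_i.\tag{28}$$

*Step 4: Regret.* If $\rho=1$, the sum on the left of (28) is nonnegative. Convexity gives $\mathrm{Reg}_T(u)\le\mathcal R$, which proves (19).

*Step 5: Violation.* For any $\rho$, we have $\mathcal R\ge-FT$ and $\mathcal B_i\le G_iR_i\sqrt{T(T+1)}\le\frac54G_iR_iT$. Thus (28) implies
$$\sum_nq_n^{p-1}(q_n-\rho)\le10NT.$$
Every summand is at least $-\rho^p$. Each summand is therefore at most $11NT\rho^p\le2^{p-1}\rho^p$, which forces $q_n\le2\rho$. By (12),
$$\sum_t\min\{[g_t^n(x_t)]^+,r_n\}\le26\,\rho\,p\,b_n.$$

Finally, A1–A3 give $g_t^n(x_t)\le g_t^n(u_t)+r_n$. Clipping at $r_n$ thus removes at most $U_n(u)\le\rho b_n$ in total. Hence $\mathrm{Vio}_T^n\le27\rho\,p\,b_n$, which is (18). ∎

## Appendix E: Proof of Theorem 2

The construction combines the halving adversary for load balancing [20] with the cube-face adversary for convex-body chasing [21].

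*Variables and views.* Each vertex $\nu$ of the hypercube $\{0,1\}^h$ has variables
$$(s_\nu,z_\nu)\in[0,1]\times[-k^{-1/2},k^{-1/2}]^k.$$
There is one constraint per vertex, with view $(s_\nu,z_\nu)$. There is one per edge $e=\{\nu,\nu'\}$, with view $(s_\nu,s_{\nu'})$. All these views have diameter at most $\sqrt5<3$. Their number is $(h+2)2^{h-1}\le4^h$. Any remaining constraints are identically zero, as is every function not specified below.

*Schedule.* There are $h$ phases. A phase has $E$ epochs, an epoch has $k$ frames, and a frame has $h$ slots. Phase $j$ uses a subcube $A_j$ whose first $j-1$ bits are fixed, starting from $A_1=\{0,1\}^h$.

Throughout phase $j$, each edge of $A_j$ in direction $j$ carries
$$g^e=\tfrac12[1-s_\nu-s_{\nu'}]^+.$$
These edges form a perfect matching of $A_j$.

Each frame has a hidden independent uniform sign $\xi$ and contains at most one *probe*. Call a slot *open* if no probe has occurred earlier in its frame. An open slot becomes a probe with probability $1/(2h)$, by a fresh coin. At a probe in the $l$th frame of an epoch, every $\nu\in A_j$ carries
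$$g^\nu=\tfrac12\big[k^{-1/2}s_\nu-\xi z_{\nu,l}\big]^+.$$

After the phase, split $A_j$ by bit $j$. Let $A_{j+1}$ be the half whose vertices have the larger average expected violation so far. These sets depend on the learner's strategy, but not on any realized coins.

*The learner's violation.* Condition on the past and on the decision in an open slot. Jensen's inequality gives $\mathbb E\,g^\nu\ge s_\nu/(4h\sqrt k)$. For a matched pair, it follows that
$$\mathbb E\Big[g^\nu+g^{\nu'}+\frac{g^e}{2h\sqrt k}\Big]\ge\frac1{4h\sqrt k}.$$
Each slot is open with probability at least $1/2$, and all the functions are nonnegative. Over the $Ekh$ slots of a phase, the bracket therefore has expected total at least $E\sqrt k/8$.

If some edge has expected violation at least $E\sqrt k\,h/8$, it is the required constraint. Otherwise the edge term contributes at most $E/16\le E\sqrt k/16$. Each matched pair then accumulates expected violation at least $E\sqrt k/16$ during the phase.

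Thus the average over $A_j$ rises by at least $E\sqrt k/32$, and passing to $A_{j+1}$ does not lower it. The single vertex of $A_{h+1}$ ends with expected violation at least $E\sqrt k\,h/32$.

*The comparator.* A vertex in $A_j\setminus A_{j+1}$ stays at $(0,0)$ before phase $j$. In each epoch of phase $j$, it uses $s_\nu=1$ and $z_{\nu,l}=\xi_l/\sqrt k$, where $\xi_l$ is the sign of frame $l$. Afterward it does not move. The last surviving vertex stays at $(0,0)$ throughout.

Every active edge has an endpoint with $s=1$, and every probe evaluates to zero. The sequence is therefore feasible. A vertex view moves at most $E$ times, so its drift is at most $3E$. An edge view has drift at most $2$.

This comparator exists for every realization of the probes and signs. Fixing a realization for which the selected constraint attains at least its mean completes the proof. ∎

## Appendix F: Proof of Proposition 1

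We first show how to hide the per-slot minimizers. Add a coordinate $z\in[-1,1]$ and let $\epsilon=1/(2T)$. After the learner plays $z_t$, choose $\zeta_t\in\{\pm\epsilon\}$ with $|z_t-\zeta_t|\ge\epsilon$. For each original coordinate, of range $R_i$, add the constraint
$$\max\Big\{|z-\zeta_t|,\ \frac{\epsilon\,|x^i-u_t^i|}{2R_i}\Big\}\le0.$$

Near the played point, the first term is strictly larger. The feedback is therefore independent of $u$, which may be chosen after the run. If $u_t$ satisfies the other constraints, then $(u_t,\zeta_t)$ is the only feasible point and hence equals $x_t^*$. The sequence $\zeta$ adds at most $1$ to the path length.

In the view $(z,\epsilon x^i/(2R_i))$, the drift of $x^*$ is at most $5/4$, which is less than the diameter. The added constraints thus respect every admissible budget.

(a) We use the interval argument of [16]. Let $f_t(x)=\sum_iG_i\xi_t^ix^i$ with independent uniform signs, so that the learner's expected loss is zero. For coordinate $i$, split time into $E_i$ intervals, each of length at least $T/(2E_i)$. Let $u^i$ be the better endpoint on each interval. Then $V_i\le(E_i-1)R_i$.

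By Hölder's inequality and the second and fourth moments, a sum of $m$ signs has expected absolute value at least $\sqrt{m/3}$. The expected regret is therefore at least
$$\sum_i\frac{G_iR_i}2\,E_i\sqrt{\frac T{6E_i}}\ge\frac15\sum_iG_iR_i\sqrt{E_iT}.$$
Some realization of the signs attains this value.

(b) Use one original coordinate $x\in[0,1]$. If the learner plays $x_t\ge1/2$, call the slot an *alarm* and set $f_t=0$ and $g_t^1(x)=x$. Otherwise set $f_t(x)=-x$ and $g_t^1=0$.

If at least $K$ alarms occur, choose $u\equiv0$. Then $\mathbb V\le1$ and $\mathrm{Fit}_T\ge K/2$.

Otherwise choose $u_t=0$ at alarms and $u_t=1$ elsewhere. Then $\mathbb V\le2K+1$. At least $T/2$ slots are not alarms, and each contributes regret at least $1/2$. Alarms contribute zero, so $\mathrm{Reg}_T(x^*)\ge T/4$. ∎
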